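# The Critical Discount Factor for Parametric Continuity in Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract** We study discounted dynamic programming problems with bounded rewards, a compact action set and a Polish state space, whose primitives are continuous in the state and in a parameter separately. Suppose the value functions lie in a given class closed under the addition of constants, the transition probabilities lie in a given convex set, and the primitives are jointly continuous at a given set of states. We derive a formula for a critical discount factor. Below it, values are continuous and optimal actions are upper-semicontinuous in the parameter. Above it, both properties fail in some two-action problem. Every number in $[0,1]$ occurs as a critical factor. As a consequence, non-decreasing value functions on $\mathbb R^m$ are jointly continuous without the atomlessness hypothesis of Dutta, Majumdar and Sundaram. For quasi-concave value functions on $\mathbb R^m$, the exact requirement for continuity in the parameter is that transitions give no mass to hyperplanes.

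## 1. Introduction

Comparative dynamics usually begins from the premise that small changes in preferences or technology have small effects on the solution of a model. Dutta, Majumdar and Sundaram (1991, 1994; henceforth DMS) showed that this premise can fail when rewards and transitions are continuous in the state and in the parameter only ***separately***. They also found hypotheses that restore it. Their Theorem 1 assumes joint continuity of the primitives. Their Theorem 2, our point of departure, obtains joint continuity of the value function on $\mathbb R^m$ when it is non-decreasing in the state and the transition probabilities are atomless. (Theorem numbers refer to the 1991 version.)

These hypotheses restrict three things: the shape of the value function, the probability laws that may serve as transitions, and the states at which joint continuity may fail. This paper determines which combinations of such restrictions guarantee parametric continuity. Throughout, rewards are bounded, the action set is compact, the state space is Polish, and separate continuity is maintained. The findings fall into four groups.

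A) ***The Critical Discount Factor:***

Fix a class $\mathcal V$ of value functions closed under the addition of constants, a convex set $\mathcal Q$ of transition laws, and a set $J$ of states at which the primitives are jointly continuous. Section 4 associates with these data a number $\delta^*\in[0,1]$, whose definition involves no optimization problem for a decision maker. At discount factors below $\delta^*$, the solutions of every family meeting the restrictions are continuous in the parameter. At each discount factor above $\delta^*$, some such family has discontinuous values and discontinuous optimal actions (Theorem 1). The restrictions therefore suffice at all discount factors if and only if $\delta^*=1$. The theorem does not decide the single case $\delta=\delta^*$.

B) ***Primitive Continuity:***

Suppose the state space has no isolated points, $J$ is Borel, and no shape is imposed. Then $\delta^*=1$ if every permitted transition law is concentrated on $J$, and $\delta^*=0$ otherwise (Theorem 2). The case in which $J$ is the whole space is DMS Theorem 1.

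C) ***Monotonicity:***

On $\mathbb R^m$, value monotonicity alone makes the value function jointly continuous. Atomlessness is not needed, so deterministic models are covered. On a separable Banach space ordered by a closed convex cone, or on a compact convex subset of $\mathbb R^m$, monotonicity gives this guarantee exactly when any two states have a common upper bound and a common lower bound (Theorem 3).

D) ***Single-Peaked Values:***

For quasi-concave value functions on $\mathbb R^m$, continuity in the parameter is guaranteed exactly when the permitted transition laws vanish on hyperplanes (Theorem 4). In one dimension this is atomlessness.

Two assertions in the 1991 version of DMS need correction, as the remarks in sections 5 and 6 show. Their Theorem 4, on setwise continuous transitions, uses a different kind of hypothesis and is not generalized here.

We close this introduction with the related literature. Langen (1981) and Kara and Yüksel (2020) prove convergence of values when transitions converge continuously, which corresponds to taking $J$ to be the whole space. The latter also treat setwise convergence and partial observation, and give counterexamples under pointwise weak convergence. Keehan and Royset (2025) allow unbounded costs under equi-semicontinuity hypotheses, and Dutta and Mitra (1989) use convexity to weaken the continuity hypotheses of the maximum theorem. These papers give sufficient conditions and examples. We know of no earlier threshold of the kind in Theorem 1.

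Several of our tools are borrowed. The use of upper and lower relaxed limits follows Barles and Perthame (1987), and the Fatou inequality for varying measures goes back to Serfozo (1982). That monotonicity turns separate into joint continuity is due to Young (1910) and Kruse and Deely (1969), and is used in DMS Lemma 3.1. It cannot be applied directly here, because separate continuity of the value function is itself in question. Building a problem from a prescribed solution is in the tradition of Boldrin and Montrucchio (1986). Finally, our formula compares two kinds of oscillation of a sequence, an idea familiar from the quantitative Schur property (Kalenda and Spurný, 2012).

## 2. The Framework

Section 2.0 fixes terminology, section 2.1 describes the problems, and section 2.2 describes the restrictions we place on them.

### 2.0 Definitions and Preliminaries

Let $(S,d)$ be a complete separable metric space. Write $C_b(S)$ for the bounded continuous functions on $S$, and $\mathcal P$ for the Borel probability measures, with the topology of weak convergence. We abbreviate upper- and lower-semicontinuous to usc and lsc. A correspondence $G$ into a compact metric space is usc at $z$ if $z_n\to z$, $a_n\in G(z_n)$ and $a_n\to a$ imply $a\in G(z)$. The tent function is $\tau(t)=\max\{0,1-|t-1|\}$.

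For a uniformly bounded sequence $(w_n)$ in $C_b(S)$, the ***relaxed limits*** are
$$w^+(s)=\sup_{s_n\to s}\limsup_n w_n(s_n),\qquad w^-(s)=\inf_{s_n\to s}\liminf_n w_n(s_n).$$
The first is usc and the second is lsc. The sequence is ***regular*** if for each $s$ there are sequences $s_n^\pm\to s$ with $w_n(s_n^\pm)\to w^\pm(s)$. Every uniformly bounded sequence has a regular subsequence (Theorem A, Appendix I). A subsequence of a regular sequence is regular and has the same relaxed limits.

### 2.1 Parametric Families of Dynamic Programming Problems

A ***family*** consists of the state space $S$, a compact metric action set $A$, a metric parameter space $\Phi$, a reward $r(s,a,\varphi)$, a law of motion $q(\cdot|s,a,\varphi)\in\mathcal P$, and a discount factor $\delta(\varphi)$. Every family is understood to satisfy the separate continuity assumptions of DMS:

**Assumption 1.** *$r$ is bounded, continuous in $(s,a)$ for each $\varphi$, and continuous in $(a,\varphi)$ for each $s$.*

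**Assumption 2.** *$q$ is weakly continuous in $(s,a)$ for each $\varphi$, and in $(a,\varphi)$ for each $s$.*

**Assumption 3.** *$\delta(\cdot)$ is continuous, with values in $[0,\alpha]$ for some $\alpha<1$.*

By the standard contraction argument (Blackwell, 1965; Maitra, 1968), the value function $V(\cdot,\varphi)$ is the unique solution in $C_b(S)$ of
$$V(s,\varphi)=\max_{a\in A}Q(s,a,\varphi),\qquad Q(s,a,\varphi)=r(s,a,\varphi)+\delta(\varphi)\int V(s',\varphi)\,dq(s'|s,a,\varphi).$$
It is bounded uniformly in $\varphi$. Let $G(s,\varphi)$ be the set of maximizers. We say that ***parametric continuity*** holds at $\varphi_0$ if, for every $s$, $V(s,\cdot)$ is continuous and $G(s,\cdot)$ is usc at $\varphi_0$.

### 2.2 Specifications

A ***specification*** is a triple $(\mathcal V,\mathcal Q,J)$, where $\mathcal V\subset C_b(S)$ is non-empty and closed under the addition of constants, $\mathcal Q\subset\mathcal P$ is non-empty and convex, and $J\subset S$. A family ***conforms*** to the specification at $\varphi_0$ if

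(a) $V(\cdot,\varphi)\in\mathcal V$ for all $\varphi$;

(b) $q(\cdot|s,a,\varphi_0)\in\mathcal Q$ for all $(s,a)$;

(c) $r$ and $q$ are jointly continuous at $(s,a,\varphi_0)$ for all $s\in J$ and $a\in A$.

The choices $\mathcal V=C_b(S)$, $\mathcal Q=\mathcal P$ and $J=\emptyset$ impose nothing. Call a sequence $s_n\to s$ ***admissible*** if $s\in J$, or if $s_n=s$ for all $n$. In a conforming family, the primitives at $(s_n,a_n,\varphi_n)$ converge to those at $(s,a,\varphi_0)$ whenever $s_n\to s$ is admissible, $a_n\to a$ and $\varphi_n\to\varphi_0$.

## 3. An Example

The following example indicates why the discount factor matters. Let $S=\mathbb R$ and $\kappa\in[0,1]$. Let $f$ equal $0$ on $(-\infty,0]$, rise linearly to $f(1)=1$, move linearly to $f(2)=\kappa$, and equal $\kappa$ thereafter. Consider the class
$$\mathcal V_\kappa=\{s\mapsto c+bf((s-z)/\sigma):\ b\ge0,\ \sigma>0,\ c,z\in\mathbb R\}.$$
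The value functions in the counterexample of DMS belong to $\mathcal V_0$, while those in $\mathcal V_1$ are monotone.

Suppose $0<\kappa\le\delta<1$, and put $h(t)=(\kappa/\delta)\min\{\max\{t,0\},1\}$. Take one action and $\Phi=[0,1]$. For $\varphi>0$, let the next state be $\varphi h(s/\varphi)$ and the reward be $f(s/\varphi)-\delta h(s/\varphi)$. For $\varphi=0$, let both be $0$. The reward vanishes unless $0<s<2\varphi$, so Assumptions 1–3 hold. Since $f(h(t))=h(t)$, the Bellman equation gives $V(s,\varphi)=f(s/\varphi)$ for $\varphi>0$, whereas $V(s,0)=0$. Thus $V(s,\cdot)$ jumps by $\kappa$ at every $s>0$.

The jump is paid for by moving the state toward a narrow peak of height $1$, which is reached one period later. This requires $\delta\ge\kappa$. We shall see that when $\delta<\kappa$, no family with values in $\mathcal V_\kappa$ has a discontinuity, whatever its actions and transitions.

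## 4. The Critical Discount Factor

Fix a specification and a uniformly bounded regular sequence $(w_n)$. Let $u$ be the smallest usc function, and $\ell$ the largest lsc function, such that
$$\ell(s)\le\liminf_n w_n(s_n)\le\limsup_n w_n(s_n)\le u(s)\quad\text{for all admissible }s_n\to s.\tag{1}$$
Then
$$w^-\le\ell\le u\le w^+,\tag{2}$$
and the two outer inequalities are equalities on $J$. For $\lambda\in[0,1]$, define
$$N(\lambda)=\sup_{s,t\in S}\big[u(s)-\lambda\ell(s)-(1-\lambda)\ell(t)\big],$$
$$D(\lambda)=\sup_{\mu,\nu\in\mathcal Q}\Big[\int(w^+-\lambda w^-)\,d\mu-(1-\lambda)\int w^-\,d\nu\Big].$$

Here $N$ measures the oscillation that can be seen along admissible sequences: $N(0)$ is its total range and $N(1)$ its largest jump. The quantity $D$ measures the oscillation that can be collected by slightly perturbing a permitted transition law. Taking $t=s$ and $\nu=\mu$ shows that $N(\lambda)\ge0$ and $D(\lambda)\ge D(1)\ge0$.

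A ***test sequence*** is a uniformly bounded regular sequence $w_n=v_n-v$, with $v_n,v\in\mathcal V$, for which $D(1)>0$. The ***critical discount factor*** of the specification is
$$\delta^*=\min\Big\{1,\ \inf_{\text{test sequences}}\ \sup_{0\le\lambda\le1}\frac{N(\lambda)}{D(\lambda)}\Big\},$$
with $\delta^*=1$ if there are no test sequences.

**Theorem 1:** *Let $(\mathcal V,\mathcal Q,J)$ be any specification.*

*(i) If a family conforms at $\varphi_0$ and $\delta(\varphi_0)<\delta^*$, then parametric continuity holds at $\varphi_0$. Moreover, $V$ is jointly continuous and $G$ is jointly usc at $(s,\varphi_0)$ for all $s$ in $J$ and all $s$ in a dense $G_\delta$ subset of $S$. The function $V$ is also jointly continuous at $(s,\varphi_0)$ whenever $s$ is an atom of some member of $\mathcal Q$.*

*(ii) For each $\delta\in(\delta^*,1)$ there is a family with constant discount factor $\delta$, actions $A=\{0,1\}$, parameters $\Phi=\{0,1,\frac12,\frac13,\dots\}$ and jointly continuous $q$, which conforms at $0$ and has the following properties. At every $s$, $G(s,0)=\{0\}$ while $G(s,1/n)=\{1\}$ for all large $n$. At a dense set of states, $V(s,\cdot)$ is discontinuous at $0$. If $\mathcal Q$ is dense in $\mathcal P$, the transition probabilities can be taken in $\mathcal Q$ at every parameter value.*

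**Proof:** See Appendix II. □

Two observations will let us evaluate $\delta^*$. Call a test sequence a ***spike*** if $\ell=u=0$.

**Lemma 1:** *(a) If every test sequence satisfies $\ell=w^-$ and $u=w^+$, $\mu$-almost everywhere for each $\mu\in\mathcal Q$, then $\delta^*=1$. (b) If there is a spike, then $\delta^*=0$.*

**Proof:** In case (a), integrate the inequality $u(s)-\lambda\ell(s)-(1-\lambda)\ell(t)\le N(\lambda)$ against $\mu(ds)\nu(dt)$ to obtain $D(\lambda)\le N(\lambda)$. In case (b), $N\equiv0$. □

**Corollary 1:** *If $\mathcal V$ is also closed under pointwise maxima and minima of pairs, then $\delta^*=0$ if there is a spike, and $\delta^*=1$ otherwise.*

**Proof:** Suppose $\delta^*<1$, so that some test sequence has $N(0)<D(0)$. Then for some $\mu\in\mathcal Q$, either $\int w^+d\mu>\sup u$ or $\int w^-d\mu<\inf\ell$. In the first case put $c=\sup u$. The sequence
$$\max\{v_n-c,v\}-v=\max\{w_n-c,0\}$$
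is regular and tends to $0$ along admissible sequences. Its relaxed limits are $0$ and $\max\{w^+-c,0\}$, and the latter has positive $\mu$-integral. It is therefore a spike. The second case is symmetric. □

Without the lattice property, intermediate values occur.

**Corollary 2:** *For each $\kappa\in[0,1]$, the specification $(\mathcal V_\kappa,\mathcal P,\emptyset)$ has $\delta^*=\kappa$.*

**Proof:** For $v=0$ and $v_n(s)=f(ns)$ we have $u=\kappa1_{[0,\infty)}$, $\ell=\kappa1_{(0,\infty)}$, $w^+(0)=1$ and $w^-(0)=0$. Hence $N\equiv\kappa$ and $D\equiv1$, so $\delta^*\le\kappa$.

Now take any test sequence, with $v_n$ given by $(b_n,c_n,z_n,\sigma_n)$. Passing to a subsequence preserves $D$ and cannot increase $N$. We may thus assume that these parameters converge to $(b,c,z,\sigma)$, with $b,c$ finite and $z,\sigma$ possibly infinite. Unless $b>0$, $\sigma=0$ and $s=z$, we have $w_n(s_n)-w_n(s)\to0$ for all $s_n\to s$, and regularity gives $w^+(s)=w^-(s)$. Since $D(1)>0$, it follows that $b>0$, $\sigma=0$, $z$ is finite, and $D(1)=w^+(z)-w^-(z)=b$. Also, $v_n$ tends to $c$ on the left of $z$ and to $c+\kappa b$ on the right. So $N(1)\ge u(z)-\ell(z)\ge\kappa b$. □

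## 5. Joint Continuity

We first leave the value function unrestricted, and ask where the primitives must be jointly continuous.

**Theorem 2:** *Suppose $S$ has no isolated points, $J$ is Borel and $\mathcal V=C_b(S)$. Then $\delta^*=1$ if $\mu(J)=1$ for all $\mu\in\mathcal Q$, and $\delta^*=0$ otherwise.*

**Proof:** Since $\ell=w^-$ and $u=w^+$ on $J$, the first assertion follows from Lemma 1(a).

Suppose $\mu(J)<1$ for some $\mu\in\mathcal Q$, and choose a compact $K\subset S\setminus J$ with $\mu(K)>0$. If $K$ contains an atom of $\mu$, let $E$ be that point. Otherwise, obtain $E$ by deleting from $K$ open balls centered on a countable dense subset of $S$, so small that less than half the mass of $K$ is lost. In either case $E$ is compact and nowhere dense, and $\mu(E)>0$.

Choose finite sets $E_n\subset S\setminus E$ within Hausdorff distance $1/n$ of $E$. Put $v=0$ and
$$v_n(s)=\max\{0,\ 1-d(s,E_n)/d(E_n,E)\}.$$
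Then $v_n$ vanishes on $E$ and outside the $2/n$-neighborhood of $E$, and equals $1$ on $E_n$. The sequence is regular, with $w^+=1_E$ and $w^-=0$. It converges to $0$ pointwise and $w^+=0$ on $J$, so it is a spike. □

**Remark:** When $J=\emptyset$, no choice of $\mathcal Q$ helps. In particular, Corollary 6 of DMS (1991), which derives parametric continuity from atomlessness alone, is incorrect. For a direct example, take $S=\mathbb R^2$, $\Phi=[0,1]$, one action and $\delta>0$. Let $q(\cdot|s,\varphi)$ be uniform on $\{\varphi\}\times[0,1]$, and let $r(s,\varphi)=\tau(s_1/\varphi)$ for $\varphi>0$, with $r(s,0)=0$. Then $V(s,\varphi)\ge\delta/(1-\delta)$ for $\varphi>0$, but $V(s,0)=0$.

## 6. Monotonicity

Let $S$ carry a reflexive and transitive relation $\ge$. In this section $\mathcal V$ is the class of non-decreasing functions in $C_b(S)$, $\mathcal Q=\mathcal P$ and $J=\emptyset$. Conforming then means only that $V(\cdot,\varphi)$ is non-decreasing for each $\varphi$. We use two properties of the state space.

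**Condition B:** *Whenever $s_n\to s$ and $O$ is a neighborhood of $s$, there are $x,y\in O$ such that $x\le s_n$ for infinitely many $n$, and $y\ge s_n$ for infinitely many $n$.*

**Condition D:** *Any two states have a common upper bound and a common lower bound in $S$.*

In $\mathbb R^m$, Condition B holds with $x,y=s\mp\varepsilon(1,\dots,1)$.

**Theorem 3:** *(i) Under Condition B, $\delta^*=1$. Hence, in every family with non-decreasing value functions, $V$ is continuous on $S\times\Phi$ and $G(s,\cdot)$ is usc on $\Phi$ for each $s$.*

*(ii) Let $S$ be a separable Banach space ordered by a closed convex cone, or a compact convex subset of $\mathbb R^m$ with the coordinatewise order. If Condition D holds, so does Condition B. If Condition D fails, then $\delta^*=0$.*

**Proof:** Take a test sequence, a state $s$, and $s_n\to s$ with $w_n(s_n)\to w^+(s)$. Given a neighborhood $O$ of $s$, let $y\in O$ be as in Condition B. For infinitely many $n$,
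$$w_n(y)\ge v_n(s_n)-v(y)=w_n(s_n)+v(s_n)-v(y).$$
Hence $u(y)\ge w^+(s)+v(s)-v(y)$. Letting $O$ shrink, and using the continuity of $v$ and the upper-semicontinuity of $u$, we obtain $u(s)\ge w^+(s)$. The points $x$ give $\ell(s)\le w^-(s)$ in the same way. By (2) and Lemma 1(a), $\delta^*=1$. Every state is an atom of a member of $\mathcal P$, so Theorem 1(i) completes the proof of (i). For (ii), see Appendix III. □

**Remarks:** (i) For $S=\mathbb R^m$, DMS Theorem 2 obtains only upper-semicontinuity of $V(s,\cdot)$ when transitions may have atoms. Theorem 3(i) gives joint continuity. Unlike DMS Theorem 3, it does not ask that the primitives be monotone.

(ii) DMS Theorem 2(ii) also asserts that $G$ is jointly usc everywhere. This cannot be retained, even with atomless transitions. Let $S=\mathbb R$, $A=\{0,1\}$, $\Phi=[0,1]$, and let $q$ be a fixed normal distribution. Put $r(s,0,\varphi)=0$, $r(s,1,0)=-1$, and $r(s,1,\varphi)=\tau(s/\varphi)-1$ for $\varphi>0$. Then $V\equiv0$ and $1\in G(\varphi,\varphi)$ for $\varphi>0$, but $G(0,0)=\{0\}$. Theorem 1(i) recovers the assertion on a dense $G_\delta$ set of states for each parameter value.

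## 7. Single-Peaked Value Functions

We now turn to a shape restriction for which the transition laws do matter.

**Theorem 4:** *Let $S=\mathbb R^m$, let $\mathcal V$ be the quasi-concave functions in $C_b(S)$, and let $J=\emptyset$. Then $\delta^*=1$ if every $\mu\in\mathcal Q$ gives zero mass to every affine hyperplane, and $\delta^*=0$ otherwise.*

**Proof:** Suppose some $\mu\in\mathcal Q$ charges $P=\{s:p\cdot s=b\}$. Put $v=0$ and $v_n(s)=\tau(n(p\cdot s-b))$. This sequence is quasi-concave, regular and pointwise convergent to $0$, with $w^+=1_P$ and $w^-=0$. So it is a spike.

For the other assertion, take a test sequence and write $v^\pm=v+w^\pm$. By Lemma 1(a), the following two steps suffice.

*Step 1: $\ell=w^-$ everywhere.* Choose $s_n\to s$ with $v_n(s_n)\to v^-(s)$. The convex set $\{v_n>v_n(s_n)\}$ does not contain $s_n$. Hence there is a unit vector $p_n$ such that $v_n(y)\le v_n(s_n)$ whenever $p_n\cdot(y-s_n)>0$. Let $p$ be a limit point of $(p_n)$. For $\varepsilon>0$, the point $y=s+\varepsilon p$ satisfies this inequality infinitely often, so $\ell(y)+v(y)\le v^-(s)$. Let $\varepsilon\downarrow0$ and use the lower-semicontinuity of $\ell$.

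*Step 2: $u=w^+$ outside countably many hyperplanes.* Let $C_t=\{v^+>t\}$. By regularity, each point of $C_t$ is the limit of a sequence $s_n$ with $\lim v_n(s_n)>t$. Quasi-concavity of the $v_n$ then shows that $C_t$ is convex.

An interior point $y$ of $C_t$ is interior to a simplex with vertices in $C_t$. Approximate the vertices by sequences as above. For large $n$ the approximating simplex contains $y$, so $v_n(y)>t$. Thus $u+v\ge t$ on the interior of $C_t$. If that interior is non-empty, it is dense in $C_t$, and upper-semicontinuity extends the inequality to all of $C_t$.

Now suppose $u(s)<w^+(s)$, and pick a rational $t$ with $u(s)+v(s)<t<v^+(s)$. Then $s\in C_t$, and $C_t$ must have empty interior. Being convex, it lies in a hyperplane. There are only countably many such $t$. □

## 8. Illustrations

The examples below show which state spaces and transition laws the theorems accommodate. In each, Assumptions 1–3 and the stated shape of the value function are taken as given.

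### 8.1 Growth and Resource Models

Suppose the state is a vector of stocks and the value is non-decreasing in each. Condition B holds on orthants and boxes (see section 8.2). Theorem 3 therefore allows deterministic technologies, discrete shocks, and a positive probability of extinction.

Two natural variants lose the guarantee. The first is a common capacity constraint, $S=\{s\in\mathbb R^2_+:s_1+s_2\le1\}$. The second is a value function on $\mathbb R^2$ that is known to increase in capital but is unrestricted in a shock, which corresponds to the cone $\mathbb R_+\times\{0\}$. Both violate Condition D, so $\delta^*=0$.

### 8.2 Vintage Capital and Distributions as States

Let $S$ be a closed subset of a separable Banach lattice that is stable under $\vee$ and $\wedge$. An example is the set of non-negative vintage profiles in $L^1[0,1]$, which has empty interior. Given $s_n\to s$, choose a subsequence with $\sum_k\|s_{n_k}-s\|<\varepsilon$. The points $s\vee s_{n_1}\vee\dots\vee s_{n_k}$ form a Cauchy sequence. Their limit lies within $\varepsilon$ of $s$ and dominates the subsequence. Infima behave in the same way, so Condition B holds.

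Next, let $S$ be the set of wealth distributions on $\mathbb R$, with weak convergence and first-order stochastic dominance. If $F_n\to F$, discard finitely many terms so that all lie within Lévy distance $\varepsilon$ of $F$. By tightness, $\inf_nF_n$ and the right-continuous version of $\sup_nF_n$ are distribution functions. They bracket the sequence and lie within $\varepsilon$ of $F$. Theorem 3(i) thus applies to planning problems whose state is a distribution.

### 8.3 Inventory Models

DMS discuss an inventory problem with a single-peaked value function, and attribute its good behavior to atomless demand. For single-peaked values on $\mathbb R$, Theorem 4 shows that atomlessness of the transitions is both sufficient and necessary for a guarantee.

Lost sales create an atom at zero stock, which can be handled by taking $J=\{0\}$. Steps 1 and 2 above are valid for every $J$, and $u=w^+$ on $J$. So $\delta^*=1$ when the laws in $\mathcal Q$ have no atoms other than $0$. Joint continuity of the primitives is then needed at that one state only.

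## Appendix I

### I.1 Results Used without Proof

**Theorem A** (Γ-compactness; Dal Maso, 1993, Chapter 8). *Every uniformly bounded sequence of functions on a separable metric space has a subsequence along which, for every $s$, the lower relaxed limit at $s$ equals $\lim w_n(s_n)$ for some $s_n\to s$.*

Applying this to $w_n$ and then to $-w_n$ yields a regular subsequence.

**Theorem B** (Krein–Šmulian; see Aliprantis and Tourky, 2007, Chapter 2). *Let $C$ be a closed convex cone in a Banach space $S$, with $C-C=S$. There is $K>0$ such that every $z\in S$ can be written as $z'-z''$ with $z',z''\in C$ and $\|z'\|,\|z''\|\le K\|z\|$.*

### I.2 Integration to the Limit

Part (a) of the next lemma is the known Fatou inequality for varying measures. Part (b) says that it is attained.

**Lemma 2:** *Let $(w_n)$ be a uniformly bounded regular sequence in $C_b(S)$.*

*(a) If $\mu_n\to\mu$, then*
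$$\int w^-d\mu\le\liminf_n\int w_n\,d\mu_n\le\limsup_n\int w_n\,d\mu_n\le\int w^+d\mu.$$

*(b) For each $\mu\in\mathcal P$ there are $\mu_n^\pm\to\mu$ with $\int w_n\,d\mu_n^\pm\to\int w^\pm d\mu$. They may be chosen from any given dense subset of $\mathcal P$.*

**Proof:** By symmetry we treat only $w^+$.

(a) Let $h_k$ be the usc envelope of $\sup_{n\ge k}w_n$, so that $h_k\downarrow w^+$. The portmanteau theorem gives $\limsup_n\int w_n\,d\mu_n\le\int h_k\,d\mu$. Let $k\to\infty$.

(b) Put $f_{n,k}(s)=\sup\{w_n(y):d(y,s)<1/k\}$, an lsc function. Regularity gives $\liminf_nf_{n,k}\ge w^+$ for each $k$. By Fatou's lemma and a diagonal choice, there are $k_n\to\infty$ with
$$\liminf_n\int f_{n,k_n}\,d\mu\ge\int w^+d\mu.$$
Enumerate a countable dense subset of $S$. Let $\pi_n(s)$ be its first point $y$ with $d(y,s)<1/k_n$ and $w_n(y)>f_{n,k_n}(s)-1/n$. The map $\pi_n$ is Borel, and the images $\mu_n^+$ of $\mu$ under $\pi_n$ converge to $\mu$. They satisfy $\liminf\int w_n\,d\mu_n^+\ge\int w^+d\mu$, and (a) supplies the reverse bound.

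Finally, since $w_n$ is continuous, $\mu_n^+$ can be replaced by a member of the dense subset that is within $1/n$ of it, both in the Prokhorov metric and in the integral of $w_n$. □

## Appendix II

### II.1 Proof of Theorem 1(i)

Let $\varphi_n\to\varphi_0$. Write $v=V(\cdot,\varphi_0)$, $w_n=V(\cdot,\varphi_n)-v$, $\delta_n=\delta(\varphi_n)$ and $\delta=\delta(\varphi_0)$. Let $q_n(s,a)$ and $q(s,a)$ be the transition laws at $\varphi_n$ and $\varphi_0$. To prove a convergence statement it is enough to verify it along a further subsequence of an arbitrary subsequence. We may therefore assume that $(w_n)$ is regular.

*Step 1: Bounds on $\ell$ and $u$.* Define
$$g_n(s,a)=v(s)-r(s,a,\varphi_n)-\delta_n\int v\,dq_n(s,a),$$
and define $g(s,a)$ in the same way at $\varphi_0$. The function $g$ is continuous and non-negative, and it vanishes exactly when $a\in G(s,\varphi_0)$. The Bellman equation at $\varphi_n$ reads
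$$w_n(s)=\max_a\Big\{\delta_n\int w_n\,dq_n(s,a)-g_n(s,a)\Big\}.\tag{3}$$
If $s_n\to s$ is admissible and $a_n\to a$, then $q_n(s_n,a_n)\to q(s,a)$ and $g_n(s_n,a_n)\to g(s,a)$. We claim that
$$\ell(s)\ge\delta\int w^-dq(s,a)-g(s,a)\quad\text{for every }a,\tag{4}$$
$$u(s)\le\max_a\Big\{\delta\int w^+dq(s,a)-g(s,a)\Big\}.\tag{5}$$

Let $s_n\to s$ be admissible. Using the fixed action $a$ in (3), Lemma 2(a) shows that $\liminf w_n(s_n)$ is at least the right side of (4). That side is lsc in $s$, by the weak continuity of $q$ at $\varphi_0$. So (4) follows from the maximality of $\ell$.

For (5), pass to a subsequence along which $w_n(s_n)$ tends to its upper limit and maximizers in (3) converge. Lemma 2(a) bounds this upper limit by the right side of (5). The expression in braces is usc in $(s,a)$ and $A$ is compact, so the maximum is attained and is usc in $s$. Now (5) follows from the minimality of $u$.

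*Step 2: $D(1)=0$.* Fix $s,t\in S$ and $\lambda\in[0,1]$. Let $a$ attain the maximum in (5) at $s$, and let $b\in G(t,\varphi_0)$. Put $\mu=q(s,a)$ and $\nu=q(t,b)$, both of which lie in $\mathcal Q$. Combining (5) with (4) at $(s,a)$ and at $(t,b)$ gives
$$u(s)-\lambda\ell(s)-(1-\lambda)\ell(t)\le\delta\Big[\int(w^+-\lambda w^-)\,d\mu-(1-\lambda)\int w^-d\nu\Big]-(1-\lambda)g(s,a).$$
Hence $N(\lambda)\le\delta D(\lambda)$ for all $\lambda$. If $D(1)$ were positive, $(w_n)$ would be a test sequence and we would have $\delta^*\le\delta$, contrary to hypothesis.

*Step 3: Convergence.* By Step 2 and (2), $w^-=\ell=u=w^+$ almost everywhere for each $\mu\in\mathcal Q$. Then (5) gives $\sup u\le\delta\sup u$, and (4) with an optimal action gives $\inf\ell\ge\delta\inf\ell$. Therefore $\ell=u=0$, and $w^\pm=0$ almost everywhere for each $\mu\in\mathcal Q$. In particular $w^\pm(s)=0$ if $s$ is an atom of such a $\mu$, which yields joint continuity of $V$ at $(s,\varphi_0)$.

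By Lemma 2(a), for admissible $s_n\to s$ and $a_n\to a$,
$$Q(s_n,a_n,\varphi_n)=v(s_n)-g_n(s_n,a_n)+\delta_n\int w_n\,dq_n(s_n,a_n)\ \longrightarrow\ Q(s,a,\varphi_0).$$
Since $A$ is compact, the maximized values converge and limits of maximizers are maximizers. This proves parametric continuity, and the joint statements at points of $J$.

*Step 4: The dense $G_\delta$.* Let $e(s,\varphi)=\max_a|Q(s,a,\varphi)-Q(s,a,\varphi_0)|$. This function is continuous in $s$. By Step 3 it tends to $0$, for each $s$, as $\varphi\to\varphi_0$. For each $j$, the closed sets
$$S_{j,k}=\{s:\ e(s,\varphi)\le1/j\text{ for all }\varphi\text{ within }1/k\text{ of }\varphi_0\},\qquad k\ge1,$$
therefore cover $S$. By Baire's theorem, the union of their interiors is dense and open. If $s$ belongs to this union for every $j$, then $Q$ is jointly continuous at $(s,a,\varphi_0)$ for all $a$. The joint statements at $(s,\varphi_0)$ follow as in Step 3. □

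### II.2 Proof of Theorem 1(ii)

Choose $\beta<\delta$ and a test sequence $w_n=v_n-v$ with $N\le\beta D$ on $[0,1]$. With $\eta=(\delta-\beta)D(1)>0$, we have
$$N(\lambda)\le\delta D(\lambda)-\eta\quad\text{for all }\lambda.\tag{6}$$
We shall construct a family whose value functions are $v$ and, up to a constant, the $v_n$.

*Step 1: Normalization.* Put
$$\gamma=\inf\ell-\delta\inf_{\nu\in\mathcal Q}\int w^-d\nu,\qquad H(\lambda)=\sup_{\mu\in\mathcal Q}\int(w^+-\lambda w^-)\,d\mu.$$
Adding a constant $c$ to every $v_n$ keeps these functions in $\mathcal V$, leaves $N$ and $D$ unchanged, and raises $\gamma$ by $(1-\delta)c$. So an interval of constants achieves $0<\gamma<\eta$. At each state, at most one constant makes $w_n(s)\to0$. We may thus also assume that $w_n(s)\not\to0$ for all $s$ in a countable dense set.

Because $\gamma>0$, there is $\nu\in\mathcal Q$ with
$$\delta\int w^-d\nu<\inf\ell.\tag{7}$$
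Because $\gamma<\eta$, (6) gives, for all $s$ and $\lambda$,
$$u(s)-\lambda\ell(s)\le\delta H(\lambda)+(1-\lambda)\gamma-\eta<\delta H(\lambda).\tag{8}$$

*Step 2: A transition law at each state.* Fix $s$. As $\mu$ ranges over $\mathcal Q$, the points
$$\Big(\delta\int w^+d\mu-u(s),\ \ \delta\int(w^+-w^-)\,d\mu-u(s)+\ell(s)\Big)$$
form a convex subset of $\mathbb R^2$. Suppose it missed the open positive quadrant. Then some vector $(1-\lambda,\lambda)$, with $\lambda\in[0,1]$, would have a non-positive inner product with each of its points. This says that $\delta H(\lambda)\le u(s)-\lambda\ell(s)$, contradicting (8).

So both coordinates are positive for some $\mu_s\in\mathcal Q$, and we can choose $g_s$ with
$$\max\Big\{0,\ \delta\int w^-d\mu_s-\ell(s)\Big\}<g_s<\delta\int w^+d\mu_s-u(s).$$
The numbers $g_s$ are uniformly bounded. Since $\ell$ is lsc and $u$ is usc, the inequalities
$$\delta\int w^-d\mu_s-g_s<\ell(t)\le u(t)<\delta\int w^+d\mu_s-g_s$$
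hold for all $t$ in an open neighborhood $O_s$ of $s$.

*Step 3: A continuous selection.* Take a locally finite continuous partition of unity $(\rho_i)$, with each $\rho_i$ supported in some $O_{s_i}$. Write $\mu_i=\mu_{s_i}$ and $g_i=g_{s_i}$, and put
$$\mu(s)=\sum_i\rho_i(s)\mu_i,\qquad g(s)=\sum_i\rho_i(s)g_i,\qquad y^\pm(s)=\delta\int w^\pm d\mu(s)-g(s).$$
These depend continuously on $s$. We have $\mu(s)\in\mathcal Q$ by convexity, $g>0$, and
$$y^-<\ell\le u<y^+.\tag{9}$$

By Lemma 2(b), choose $\mu_{i,n}^\pm\to\mu_i$ with $\int w_n\,d\mu_{i,n}^\pm\to\int w^\pm d\mu_i$, and choose $\nu_n\to\nu$ with $\int w_n\,d\nu_n\to\int w^-d\nu$. If $\mathcal Q$ is dense, take all these measures in $\mathcal Q$. Define
$$\mu_n^\pm(s)=\sum_i\rho_i(s)\mu_{i,n}^\pm,\qquad y_n^\pm(s)=\delta\int w_n\,d\mu_n^\pm(s)-g(s).$$
By local finiteness, for ***every*** sequence $s_n\to s$,
$$\mu_n^\pm(s_n)\to\mu(s)\quad\text{and}\quad y_n^\pm(s_n)\to y^\pm(s).\tag{10}$$

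*Step 4: The family.* Let $\theta_n(s)$ be the point of $[0,1]$ nearest to
$$\frac{w_n(s)-y_n^-(s)}{\max\{y_n^+(s)-y_n^-(s),\ 1/n\}}.$$
It is continuous in $s$. Define the law of motion by
$$q(\cdot|s,0,0)=\nu,\qquad q(\cdot|s,1,0)=\mu(s),$$
$$q(\cdot|s,0,1/n)=\nu_n,\qquad q(\cdot|s,1,1/n)=(1-\theta_n(s))\mu_n^-(s)+\theta_n(s)\mu_n^+(s).$$
By (10), $q$ is jointly continuous. Next put
$$b_n(s,a)=\delta\int w_n\,dq(\cdot|s,a,1/n)-a\,g(s),\qquad e(s,1/n)=w_n(s)-\max_ab_n(s,a),\qquad e(s,0)=0,$$
and define the reward by
$$r(s,a,\varphi)=v(s)-a\,g(s)-\delta\int v\,dq(\cdot|s,a,\varphi)+e(s,\varphi).$$
It is bounded, and continuous in $(s,a)$ for each $\varphi$.

*Step 5: Verification.* At $\varphi=0$,
$$r(s,a,0)+\delta\int v\,dq(\cdot|s,a,0)=v(s)-a\,g(s).$$
Hence $V(\cdot,0)=v$ and $G(s,0)=\{0\}$. At $\varphi=1/n$,
$$r(s,a,1/n)+\delta\int v_n\,dq(\cdot|s,a,1/n)=v(s)+b_n(s,a)+e(s,1/n).$$
The maximum over $a$ is $v_n(s)$. Hence $V(\cdot,1/n)=v_n$, and $G(s,1/n)$ is the set of maximizers of $b_n(s,\cdot)$.

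Let $s_n\to s$ be admissible. By (1), (9) and (10), for all large $n$ we have
$$y_n^-(s_n)<w_n(s_n)<y_n^+(s_n)\quad\text{and}\quad y_n^+(s_n)-y_n^-(s_n)>1/n.$$
Since $b_n(\cdot,1)=(1-\theta_n)y_n^-+\theta_ny_n^+$, the choice of $\theta_n$ gives $b_n(s_n,1)=w_n(s_n)$. By (1) and (7), $b_n(s_n,0)<w_n(s_n)$ for large $n$. It follows that eventually
$$e(s_n,1/n)=0\quad\text{and}\quad G(s_n,1/n)=\{1\}.$$

Constant sequences are admissible, so $r$ satisfies Assumption 1 and $G$ behaves as asserted. All sequences converging to a point of $J$ are admissible, so $r$ is jointly continuous at $(s,a,0)$ for $s\in J$. The family therefore conforms at $0$. Finally, by Step 1, $V(s,1/n)-V(s,0)=w_n(s)$ fails to converge to $0$ on a dense set. □

## Appendix III

### Proof of Theorem 3(ii)

To prove $\delta^*=0$, it is enough to find uniformly bounded $v_n\in\mathcal V$ that converge pointwise to $0$, and a convergent sequence $(s_n)$ with $|v_n(s_n)|=1$. With $v=0$, any regular subsequence is then a spike, because $\mathcal Q$ contains the point mass at $\lim s_n$.

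*Case 1: $S$ is a Banach space with cone $C$.* Here Condition D is equivalent to $C-C=S$.

Suppose it holds, and let $s_n\to s$. Choose a subsequence with $\sum_k\|s_{n_k}-s\|<\varepsilon/K$, and write $s_{n_k}-s=z_k'-z_k''$ as in Theorem B. The points $y=s+\sum_kz_k'$ and $x=s-\sum_kz_k''$ lie within $\varepsilon$ of $s$. Since $C$ is closed, $x\le s_{n_k}\le y$ for all $k$. This is Condition B.

Suppose instead that $C-C\ne S$. Let $U$ be the closed unit ball, and let $Z$ be the closure of $(C\cap U)-(C\cap U)$. The set $Z$ is convex and symmetric, so if it had an interior point it would contain a ball about $0$. By successive approximation, each point of that ball would have the form $\sum_{k\ge0}2^{-k}(c_k-c_k')$ with $c_k,c_k'\in C\cap U$. It would then belong to $C-C$, forcing $C-C=S$. Hence $Z$ is nowhere dense, and Baire's theorem provides a unit vector $z\notin\bigcup_kkZ$.

Choose a non-increasing sequence $\varepsilon_k\in(0,1]$ with
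$$2^{k+2}\varepsilon_k\le d\big(z,\ 2^{k+1}(k+2)Z\big).\tag{11}$$
Put $s_n=2^{-n}z$ and $v_n(s)=\max\{0,\,1-d(s-s_n,C)/\varepsilon_n\}$. Each $v_n$ is continuous and non-decreasing, and $v_n(s_n)=1$.

Suppose $v_k(s)>0$ and $v_n(s)>0$ for some $n>k\ge\|s\|$. Then
$$s=s_k+c+e=s_n+c'+e',$$
with $c,c'\in C$ and $\|e\|,\|e'\|<\varepsilon_k$, so that $\|c\|,\|c'\|\le k+2$. With $t=2^{-k}-2^{-n}\ge2^{-k-1}$, we obtain
$$z=(c'-c)/t+(e'-e)/t.$$
The first term lies in $2^{k+1}(k+2)Z$, and the second has norm less than $2^{k+2}\varepsilon_k$. This contradicts (11). So at each $s$ only finitely many $v_n$ are non-zero, and $\delta^*=0$.

*Case 2: $S\subset\mathbb R^m$ is compact and convex.* Under Condition D, the closed sets $\{y\in S:y\ge x\}$, $x\in S$, have the finite intersection property. So $S$ has a greatest element $\bar s$. For $\varepsilon\in(0,1)$, let $y=s+\varepsilon(\bar s-s)$. In each coordinate, either $y_i>s_i$ or $y_i=\bar s_i$. Thus $s_n\to s$ implies $y\ge s_n$ for large $n$. The least element supplies $x$ in the same way, and Condition B holds.

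Suppose two states have no common upper bound. (The case of lower bounds follows by reversing the order and the signs of the functions.) By compactness each state lies below a maximal one, so there are maximal states $p\ne p'$.

We claim that there are infinitely many maximal states. Otherwise a single one would dominate $(1-t)p+tp'$ along a sequence of positive $t\downarrow0$. It would then dominate $p$, and so equal $p$. This would give $p\ge p'$, contradicting the maximality of $p'$.

We can therefore choose maximal states $s_n\to s$ with $s_n\ne s$. The function $\psi_n(x)=\max_i\max\{s_{n,i}-x_i,0\}$ is continuous and non-increasing, and on $S$ it vanishes only at $s_n$. By compactness, for $k_n$ large enough, $v_n=\max\{0,1-k_n\psi_n\}$ vanishes outside the ball of radius $\|s_n-s\|/2$ about $s_n$. Then $v_n\in\mathcal V$, $v_n\to0$ pointwise and $v_n(s_n)=1$. Hence $\delta^*=0$. □
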